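# The Sharp Rate at Which Infinite ReLU Features Fix the Overconfidence of Exact Bayesian ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU Bayesian neural network (BNN) that is extended with infinitely many ReLU features is known to become maximally uncertain along every ray. This guarantee concerns an approximate predictive distribution, and it does not say how far from the data one must go. We determine that distance for the exact posterior. Consider any fully-connected ReLU net with $L$ layers and a centered, layerwise Gaussian prior, extended by a Gaussian process of outward-pointing ReLU features with kernel $k$. For $M$ observations in the unit ball and any $x$ outside it, the worst-case confidence exceeds the uniform one by $\Theta(\min\{1,M^{L/2}\|x\|/\sqrt{k(x,x)}\})$. For the cubic spline kernel, accuracy $\varepsilon$ is therefore reached at distance $\Theta(M^L/\varepsilon^2)$. The limit itself holds for every weight distribution, uniformly over directions. No kernel of this family removes the dependence on $M$, but a different extension does. We construct one fixed prior whose exact predictive is near-uniform at any prescribed distance from any dataset, at a cost in cumulative log-loss that does not grow with $M$ on bounded domains.

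## 1 Introduction

ReLU classifiers are typically arbitrarily confident far from their training data [1], and a Gaussian approximate posterior only partly corrects this [2]. Kristiadi, Hein and Hennig [3] proposed adding to the logits a Gaussian process (GP) made of infinitely many ReLU features, a method called ReLU-GP residual (RGPR). Their main theorem states that each of the $C$ class probabilities at $\alpha x_*$ tends to $1/C$ as $\alpha\to\infty$. It rests on four approximations: the weight posterior is Gaussian, the network is linearized, the softmax integral is replaced by a probit formula, and the GP is not updated by the data. It also treats one ray and one trained network at a time, so it does not tell us what "far" means for a dataset of a given size.

We find that the answer is governed by the depth of the network. The features whose kinks lie beyond the data keep their prior distribution exactly, and they smooth the softmax. They compete with the slope of the network, which the data control. Under a Gaussian prior, $M$ labels can push each of the $L$ weight matrices to norm $\sqrt M$, and hence the slope to $M^{L/2}$. The difficulty is to show that this slope survives far from the data. A deep ReLU net can be steep on the data and flat outside at no leading-order cost in the prior, so a large-deviation argument cannot decide the question. We decide it with a reflection of the hidden layers that preserves the likelihood exactly and changes the prior density by a bounded factor.

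Our contributions are as follows. (i) We remove all four approximations from the theorem of [3], allow any weight distribution, and make the limit uniform over directions (Theorem 3). (ii) As our main result, we prove matching upper and lower bounds on the exact worst-case confidence, for every depth, width, sample size and feature distribution (Theorem 4). They also give a necessary and sufficient condition for an extension to work. (iii) We construct an extension for which the limit is replaced by a fixed distance to the training set, however small (Theorem 6).

## 2 Background

**Notation.** We write $S$ for the softmax on $\mathbb R^C$, where $C\ge2$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a test point $x_*\in\mathbb R^N$ we put $k_*:=k(x_*,x_*)$. The letters $\kappa$ and $K$ denote positive constants that may change from line to line.

### 2.1 Bayesian Neural Networks

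A BNN consists of a network $f_\theta:\mathbb R^N\to\mathbb R^C$ and a distribution $\pi$ on $\theta$. Theorems 3 and 6 need only the growth condition
$$\|f_\theta(x)\|\le\Lambda(\theta)(1+\|x\|)\quad\text{for all }x,\tag{1}$$
for some measurable $\Lambda$ with values in $(0,\infty)$. Fully-connected, convolutional and residual ReLU nets satisfy (1), and so do their linearizations in $\theta$.

For the sharp rate we consider a ***Gaussian ReLU net***. It has $L\ge1$ layers of arbitrary widths:
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\mathrm{ReLU}(z_l),\qquad f_\theta(x)=z_L .$$
Its parameters are independent centered Gaussians, with variance $\tau_l^2>0$ in $W_l$ and $\beta_l^2>0$ in $b_l$.

### 2.2 ReLU Features and Gaussian Processes

Let $\nu$ be a measure on pairs $(v,t)$, where $v\in\mathbb R^N$ is a unit vector and $t>0$. Assume that $\nu_R:=\nu(\{t\le R\})$ is finite for every $R$. Giving independent Gaussian weights to the features $\mathrm{ReLU}(v^\top x-t)$ produces the kernel
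$$k(x,x')=\int\mathrm{ReLU}(v^\top x-t)\,\mathrm{ReLU}(v^\top x'-t)\,d\nu(v,t).\tag{2}$$
The ***double-sided cubic spline (DSCS) kernel*** of [3] is a special case, with $k_*=\Theta(\|x_*\|^3)$ (Appendix A). The ***extended network*** is
$$\tilde f:=f_\theta+g,\tag{3}$$
where the $C$ coordinates of $g$ are independent $\mathcal{GP}(0,k)$ processes, independent of $\theta$.

### 2.3 Exact Confidence

Let $\mathcal D=(x_i,y_i)_{i=1}^M$ be a dataset, and let $\mathbb E$ denote expectation under the prior. The likelihood and the negative log-evidence are
$$\ell_{\mathcal D}:=\prod_{i=1}^M S_{y_i}(\tilde f(x_i)),\qquad \mathcal L(\mathcal D):=-\log\mathbb E\,\ell_{\mathcal D}.$$
By the chain rule, $\mathcal L(\mathcal D)$ is also the cumulative log-loss of predicting the labels one after another. The posterior expectation is $\mathbb E_{\mathcal D}[\,\cdot\,]:=e^{\mathcal L(\mathcal D)}\,\mathbb E[\,\cdot\;\ell_{\mathcal D}]$. The ***exact predictive*** and the ***excess confidence*** are
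$$p(c\mid x_*,\mathcal D):=\mathbb E_{\mathcal D}\,S_c(\tilde f(x_*)),\qquad \Delta(x_*\mid\mathcal D):=\max_c\,p(c\mid x_*,\mathcal D)-\frac1C .$$
The post-hoc predictor of [3] is obtained by taking $\mathcal D$ empty and letting $\pi$ be the approximate posterior of a trained BNN.

## 3 Infinite-Feature Extensions Under Exact Inference

We first establish the limit, then determine its rate, and finally remove the dependence on the data. The proofs are collected in Appendix B.

### 3.1 The Exact Posterior

Split $g=g_{\le R}+g_{>R}$ into the independent contributions of the features with $t\le R$ and with $t>R$. Define the smoothed softmax
$$\Psi^s(m):=\mathbb E\,S(m+sZ),\qquad Z\sim\mathcal N(0,I_C).$$

**Proposition 1 (Exact Predictive).** *Suppose that all training inputs have norm at most $R$. Let $m_*:=f_\theta(x_*)+g_{\le R}(x_*)$, and let $s_*^2$ be the prior variance of a coordinate of $g_{>R}(x_*)$. Then*
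$$p(c\mid x_*,\mathcal D)=\mathbb E_{\mathcal D}\,\Psi_c^{s_*}(m_*),\qquad k_*-\nu_R\|x_*\|^2\le s_*^2\le k_* .$$

The next lemma takes the place of the probit approximation.

**Lemma 2 (Smoothed Softmax).** *Let $s>0$.*

*(a) We have $\Psi^s_c(0)=1/C$ and $|\Psi_c^s(m)-\Psi_c^s(m')|\le\|m-m'\|/s$.*

*(b) For all $B,s_0>0$ there is $\kappa=\kappa(B,s_0,C)>0$ such that, whenever $s\ge s_0$ and $\|m\|\le Bs$,*
$$\mathbb E\,(S_1S_2)(m+sZ)\ge\kappa/s .$$
*If also $m_1\ge m_2$, then $\Psi^s_1(m)-\Psi^s_2(m)\ge\kappa\,(m_1-m_2)/s$.*

**Theorem 3 (Uniform Confidence Without Approximations).** *Let $f$ satisfy (1), let $\pi$ be any distribution, and let $\mathcal D$ be any finite dataset. There is a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that, for all $c$ and all $x_*$ with $k_*>0$,*
$$\Big|p(c\mid x_*,\mathcal D)-\frac1C\Big|\le\omega\Big(\frac{1+\|x_*\|}{\sqrt{k_*}}\Big).$$
*If $\mathbb E\Lambda<\infty$, then $\omega(t)=O(t)$. In particular, for the DSCS kernel and every $\pi$, the predictive tends to $1/C$ as $\|x_*\|\to\infty$, uniformly over directions.*

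The theorem also covers the variant of RGPR with DSCS kernels on the standardized hidden representations of a fixed network. To see this, regard the stacked representations, whose first block is the standardized input, as the input of the model.

### 3.2 The Sharp Rate

The function $\omega$ depends on the data. To measure this dependence, define
$$\Delta_M(x_*):=\sup\big\{\Delta(x_*\mid\mathcal D):\ |\mathcal D|\le M,\ \|x_i\|\le1\text{ for all }i\big\}.$$
Our main result determines this quantity up to constant factors.

**Theorem 4 (Sharp Confidence Rate).** *Fix any Gaussian ReLU net with $L$ layers and any kernel (2). There are $\kappa,K>0$ such that, for all $M\ge1$ and all $x_*$ with $\|x_*\|\ge1$,*
$$\kappa\,\min\Big\{1,\frac{M^{L/2}\|x_*\|}{\sqrt{k_*}}\Big\}\;\le\;\Delta_M(x_*)\;\le\;K\,\min\Big\{1,\frac{M^{L/2}\|x_*\|}{\sqrt{k_*}}\Big\},$$
*where the minimum is $1$ if $k_*=0$. The lower bound is attained by datasets with at most two distinct inputs. For an individual dataset in the unit ball, the upper bound also holds with $1+\mathcal L(\mathcal D)$ in place of $M$.*

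We outline the proof. The posterior has density at most $e^{KM}$ with respect to the prior, so $\|\theta\|=O(\sqrt M)$. Proposition 1 and Lemma 2(a) then give the upper bound.

For the lower bound, we place two inputs at distance of order $M^{-L/2}$ and give them different label frequencies. The GP is too smooth to explain the difference, and the posterior concentrates near chains of rank-one matrices $W_l\propto\sqrt M\,v_lv_{l-1}^\top$ with unit vectors $v_l$. At infinity, such a chain keeps the fraction $\prod_{l=1}^{L-1}\|\mathrm{ReLU}(v_l)\|^2$ of its slope. This fraction can be zero, but its values over the $2^{L-1}$ sign choices $\pm v_l$ sum to one. We show that the sign choices have comparable posterior densities, so a constant fraction of the slope survives on average.

**Corollary 5.** *In the setting of Theorem 4:*

*(a) For the DSCS kernel, $\Delta_M(x_*)=\Theta\big(\min\{1,\sqrt{M^L/\|x_*\|}\}\big)$. For small $\varepsilon$, the radius beyond which $\Delta_M\le\varepsilon$ is $\Theta(M^L/\varepsilon^2)$.*

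*(b) Let $u$ be a unit vector. The predictive at $\alpha u$ tends to the uniform one for every dataset if and only if $\int\mathrm{ReLU}(v^\top u)^2\,d\nu=\infty$.*

*(c) For every kernel (2), $\ \inf_{\|x_*\|\ge1}\sup_M\Delta_M(x_*)>0$.*

By (b), cubic growth is not needed: infinite total feature variance in the direction $u$ is exactly the right condition. By (c), however fast the kernel grows, no test point outside the unit ball is protected against all datasets.

### 3.3 Extending the Guarantee to Finite Distances

The obstruction in Corollary 5(c) is that the data can enlarge the logits while the untouched features keep a fixed size. We therefore tie their size to the sampled network. If the data are known to lie in the ball of radius $R$, one can use $f_\theta+\Lambda(\theta)g_{>R}$. This changes neither the posterior of $\theta$ nor any prediction in the ball. Lemma 2(a) then bounds the excess confidence by $(1+\|x_*\|)/s_*$ for all such datasets.

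Localized features make the ball unnecessary. Fix $\delta>0$ and any non-increasing function $\varepsilon:[0,\infty)\to(0,1]$. The function
$$\phi(x):=\mathrm{ReLU}\big(1+N-4N\|x\|_\infty/\delta\big)$$
is itself a ReLU net. For $z\in\frac\delta2\mathbb Z^N$, put $r_z:=\|z\|+\delta\sqrt N$ and $\varepsilon_z:=\varepsilon(r_z)/2$. Let $\xi_z\in\mathbb R^C$ be zero with probability $\varepsilon_z$, and otherwise distributed as $\mathcal N(0,(1+r_z)^2\varepsilon_z^{-2}I)$. Let $U$ be uniform on $[-\delta/4,\delta/4]^N$. With $\theta$, $U$ and all $\xi_z$ independent, replace (3) by the locally finite sum
$$\tilde f(x):=f_\theta(x)+\Lambda(\theta)\sum_z\xi_z\,\phi(x-z-U).\tag{4}$$
This prior depends neither on the data nor on $M$. We write $\mathcal L_0$ for the negative log-evidence of the unextended BNN.

**Theorem 6 (Uniform Confidence at a Fixed Distance).** *Let $f$ satisfy (1), let $\pi$ be any distribution, and let $\tilde f$ be given by (4). For every finite dataset $\mathcal D$:*

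*(a) If $\|x_*-x_i\|_\infty\ge\delta$ for all $i$, then $|p(c\mid x_*,\mathcal D)-1/C|\le\varepsilon(\|x_*\|)$ for all $c$.*

*(b) If the inputs have norm at most $R$ and are covered by $P$ axis-parallel cubes of side $\delta/(2N)$, then*
$$\mathcal L(\mathcal D)\le\mathcal L_0(\mathcal D)+8P\log\frac2{\varepsilon(R+2\delta\sqrt N)} .$$

*A cost linear in $P$ is unavoidable:*

*(c) Fix a Gaussian ReLU net. Let $\mathcal D$ consist of $P$ inputs in the unit ball, at pairwise $\ell_\infty$-distance at least $\delta$, all labelled $1$. Any sequential predictor whose confidence is at most $3/4$ at $\ell_\infty$-distance at least $\delta$ from all earlier inputs has cumulative log-loss at least*
$$\mathcal L_0(\mathcal D)+P\log(4/3)-K(1+\log^2P),$$
*where $K$ depends only on the net.*

Part (a) holds with any prescribed decay rate. It also applies in gaps between the training inputs and on bounded domains, where a limit along rays gives no information. Part (b) shows that, for bounded inputs, every bound on the cumulative log-loss of the BNN carries over with an additive constant.

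## 4 Related Work

The closest work is [3], to which the model (3) and the comparison of variance growth with logit growth are due. It remarks informally that the limit should survive a GP update, still under linearization and the probit formula. It gives neither a dependence on $M$ nor a lower bound. Other guarantees modify point-estimated classifiers. Meinke and Hein [4] obtain near-uniform confidence beyond an explicit distance that depends on fitted Gaussian mixtures. Meinke et al. [5] use a discriminator and Rashid et al. [6] an extra class, and both prove limits along rays. For binary GP classification, Liu et al. [7] show that the Laplace predictive approaches $1/2$ as the covariances with the data vanish. Distance-aware priors [8] depend on the training inputs, whereas (4) does not. We know of no earlier matching bounds on the far-away confidence of an exact finite-width posterior.

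Several of our ingredients are known. The exponent $L/2$ is the tail parameter of deep Gaussian priors [9]. The relation between weight decay and products of layer norms appears in [10], and rank-one alignment of layers in [11]. Exact posteriors of deep linear nets are studied in [12], and large deviations of wide BNN posteriors in [13]. Lemma 2(a) is the standard estimate behind randomized smoothing [14], and we use Price's differentiation formula [15]. The prior (4) combines spike-and-slab weights [16] with the shifted-grid technique [17]. The main new step is the control of the hidden pre-activations and the resulting reflection argument (Lemmas 10 and 11).

## 5 Conclusion

Infinite ReLU features fix asymptotic overconfidence under exact inference too, but the distance at which they do so grows with the data. For RGPR it is $\Theta(M^L/\varepsilon^2)$ in the worst case. Localizing the features and scaling them with the sampled network makes this distance a free parameter.

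Our results are theoretical, and we report no experiments. The constants in Theorem 4 depend on the architecture, the prior and $\nu$, and benign datasets can have a much smaller radius. The extension (4) requires posterior inference, and the bound on its cost is large for data of high intrinsic dimension.

## Appendix A: The Kernels

Take $\nu=\frac{\sigma^2}N\sum_{j=1}^N(\delta_{e_j}+\delta_{-e_j})\otimes dt$. For scalars $x,x'$ with $\bar x:=\min(x,x')>0$,
$$\int_0^\infty\mathrm{ReLU}(x-t)\,\mathrm{ReLU}(x'-t)\,dt=\tfrac13\bar x^3-\tfrac12\bar x^2(x+x')+\bar x\,xx'.$$
Thus (2) is the DSCS kernel, and $k_*=\frac{\sigma^2}{3N}\sum_j|x_{*j}|^3$. The last sum lies between $N^{-1/2}\|x_*\|^3$ and $\|x_*\|^3$.

For general $\nu$, each feature is bounded by $\|x\|$ and vanishes when $\|x\|\le t$. Hence
$$\operatorname{Var}\big(g_{\le R}(x)_c\big)\le\nu_R\|x\|^2,\qquad g_{>R}(x)=0\ \text{ if }\|x\|\le R.\tag{5}$$
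Continuity of measure gives $\nu_R\to0$ as $R\to0$.

## Appendix B: Proofs

### B.1 The Limit

**Proof of Proposition 1.** By (5), the likelihood depends only on $(\theta,g_{\le R})$. The vector $g_{>R}(x_*)\sim\mathcal N(0,s_*^2I)$ is independent of this pair, and integrating it out gives the formula. The bounds on $s_*^2$ follow from (5). ∎

**Proof of Lemma 2.** (a) The value at $0$ follows by symmetry. Since $0\le S_c\le1$, the difference is at most the total variation distance between $\mathcal N(m,s^2I)$ and $\mathcal N(m',s^2I)$. Pinsker's inequality bounds this by $\|m-m'\|/(2s)$.

(b) The density of $Y:=m/s+Z$ on $[-1,1]^C$ is bounded below in terms of $B$ and $C$. The conditions
$$Y_1\in[0,1],\qquad Y_1-Y_2\in[0,s_0/s],\qquad Y_c\in[-1,0]\ \text{ for }c\ge3$$
define a subset of this cube of volume $s_0/s$. On it, $S_1(sY)\ge1/C$ and $S_2(sY)\ge e^{-s_0}/C$. This proves the first claim.

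For the second, let $m'$ be $m$ with its first two coordinates exchanged, so that $\Psi_2^s(m)=\Psi_1^s(m')$. The segment from $m'$ to $m$ stays in the ball of radius $Bs$, and $(\partial_1-\partial_2)S_1\ge S_1S_2$. Integrate the first claim along this segment. ∎

**Proof of Theorem 3.** Let $R$ bound the norms of the training inputs, and put $t:=(1+\|x_*\|)/\sqrt{k_*}$. If $2\nu_Rt^2>1$, take $\omega(t):=1$. Otherwise $s_*^2\ge k_*/2$. Proposition 1, Lemma 2(a), (1), (5) and $\ell_{\mathcal D}\le1$ then give
$$\Big|p(c\mid x_*,\mathcal D)-\frac1C\Big|\le\mathbb E_{\mathcal D}\min\Big\{1,\frac{\|m_*\|}{s_*}\Big\}\le e^{\mathcal L(\mathcal D)}\Big(\mathbb E\min\{1,\sqrt2\Lambda t\}+\sqrt{2C\nu_R}\;t\Big)=:\omega(t).$$
This tends to zero by dominated convergence, and it is $O(t)$ if $\mathbb E\Lambda<\infty$. ∎

### B.2 The Upper Bound in Theorem 4

In B.2–B.5, constants depend only on the net, its prior and $\nu$. We write $x_*=ru$ with $\|u\|=1$ and $r\ge1$.

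Let $\tau$ be the geometric mean of the $\tau_l$, and put $c_l:=\prod_{j\le l}(\tau/\tau_j)$. Replacing $(W_l,b_l)$ by $(c_lW_l/c_{l-1},\,c_lb_l)$ does not change $f_\theta$. We may therefore assume that $\tau_l=\tau$ for all $l$.

Let $F_W$ be the network with all biases set to zero. Since ReLU is 1-Lipschitz,
$$\|F_W(x)\|\le\|x\|\prod_l\|W_l\|,\qquad\|f_\theta(x)-F_W(x)\|\le\sum_l\|b_l\|\prod_{j>l}\|W_j\|.\tag{6}$$

**Lemma 7 (Posterior Moments).** *Let $Y$ be a centered Gaussian vector under the prior, with $\mathbb E\|Y\|^2=v$. For every $j\ge1$,*
$$\mathbb E_{\mathcal D}\|Y\|^j\le K_j\big(v\,(1+\mathcal L(\mathcal D))\big)^{j/2}.$$
*If the inputs lie in the unit ball, then $\mathcal L(\mathcal D)\le K|\mathcal D|$.*

*Proof.* Assume $v>0$. Then $\|Y\|^2/v$ is a convex combination of $\chi_1^2$ variables, so $\mathbb Ee^{\|Y\|^2/(4v)}\le\sqrt2$ by Jensen's inequality. The posterior density with respect to the prior is at most $e^{\mathcal L}$. Hence the event $\|Y\|^2>4v(\mathcal L+t)$ has posterior probability at most $\sqrt2e^{-t}$, and integration gives the moments.

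For the last claim, Jensen's inequality and $-\log S_y(z)\le\log C+2\|z\|$ give
$$\mathcal L\le\sum_i\big(\log C+2\,\mathbb E\|\tilde f(x_i)\|\big).$$
The summands are bounded by (5) and (6). ∎

We now prove the upper bound. It is trivial if $k_*\le2\nu_1r^2$, because $\Delta\le1$. Otherwise, Proposition 1 with $R=1$ has $s_*^2\ge k_*/2$. By (6), $\|f_\theta(x_*)\|\le(L+1)\,r\,(1+\|\theta\|)^L$. Applying Lemma 7 to $\theta$ and to $g_{\le1}(x_*)$ gives
$$\Delta(x_*\mid\mathcal D)\le\frac{\mathbb E_{\mathcal D}\|m_*\|}{s_*}\le K\,\frac{(1+\mathcal L(\mathcal D))^{L/2}\,r}{\sqrt{k_*}}\le K\,\frac{M^{L/2}\,r}{\sqrt{k_*}}.\qquad∎$$

### B.3 One Observation

**Lemma 8.** *For $\mathcal D=\{(u,1)\}$ we have $\Delta(ru\mid\mathcal D)\ge\kappa\min\{1,r/\sqrt{k_*}\}$.*

*Proof.* The classes are exchangeable under the prior, so the evidence is $1/C$ and
$$p(1\mid x_*,\mathcal D)=C\;\mathbb E\big[S_1(\tilde f(u))\,S_1(\tilde f(x_*))\big].$$
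Condition on the hidden layers. The coordinates of $\tilde f$ are then independent centered GPs with kernel
$$\tau^2h_{L-1}(x)^\top h_{L-1}(x')+\beta_L^2+k(x,x').$$
Let $\sigma_1,\sigma_2\ge\beta_L$ be their standard deviations at $u$ and $x_*$, and let $\varrho\ge0$ be the correlation. For independent standard Gaussian vectors $Y,Z_1,Z_2$, put
$$X_i:=\sigma_i\big(\sqrt t\,Y+\sqrt{1-t}\,Z_i\big),\qquad H(t):=\mathbb E\,[S_1(X_1)S_1(X_2)].$$
The conditional expectation we need is $H(\varrho)$, and $H(0)=1/C^2$. Gaussian integration by parts [15] gives, for $0<t<1$,
$$H'(t)=\sigma_1\sigma_2\sum_c\mathbb E\,[\partial_cS_1(X_1)\,\partial_cS_1(X_2)].$$
Each $\partial_cS_1$ has constant sign, so every summand is nonnegative. For $t\le1/2$, keep only the term $c=2$, where $\partial_2S_1=-S_1S_2$. Condition on $Y$ and restrict to $\|Y\|\le1$. Lemma 2(b), with $B=1$ and $s_0=\beta_L/\sqrt2$, applies to both factors and yields $H'(t)\ge\kappa$. Hence $H(\varrho)-1/C^2\ge\kappa\varrho/2$.

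It remains to bound $\mathbb E\varrho$ from below. If $L\ge2$, consider the event that all entries of $W_1u,W_2,\dots,W_{L-1}$ and of $b_1,\dots,b_{L-1}$ lie in $[1,2]$. Its probability is positive and does not depend on $u$. On it,
$$h_{L-1}(u)^\top h_{L-1}(x_*)\ge r,\qquad\|h_{L-1}(u)\|\le K,\qquad\|h_{L-1}(x_*)\|\le Kr.$$
For $L=1$ these bounds always hold. Together with $k(u,u)\le\nu_1$, they give $\varrho\ge\kappa r/\sqrt{r^2+k_*}$ on this event. ∎

### B.4 Two Nearby Inputs

We make two reductions. First, $S$ and $\Psi^s$ are unchanged when a multiple of $(1,\dots,1)$ is added to their argument. We may thus project $W_L$, $b_L$ and $g$ onto $\mathcal V:=\{z\in\mathbb R^C:\sum_cz_c=0\}$. In an orthonormal basis of $\mathcal V$, the last layer again has independent Gaussian entries.

Second, rotating the inputs preserves the prior of $W_1$ and the numbers $\nu_R$. The estimates below involve $\nu$ only through these numbers. We may therefore fix $u$, and all limits are uniform in $u$.

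**The dataset.** For a constant $\lambda$ chosen below, put
$$R_n:=\lambda(\tau^2n)^{-L/2},\qquad x_\pm:=\pm R_nu .$$
The dataset $\mathcal D_n$ contains every label $n$ times at each of $x_+$ and $x_-$. It also contains $n$ further labels $1$ at $x_+$ and $n$ further labels $2$ at $x_-$. Its size is $(2C+2)n$.

Let $\zeta:=e_1-e_2$ and $\mathrm{lse}(z):=\log\sum_ce^{z_c}$. If the logits at $x_\pm$ are $a\pm d$ with $a,d\in\mathcal V$, the likelihood is $e^{-nQ(a,d)}$, where
$$Q(a,d)=(C+1)\big[\mathrm{lse}(a+d)+\mathrm{lse}(a-d)\big]-(e_1+e_2)^\top a-\zeta^\top d .$$
The function $Q$ is Lipschitz. It is at least $C[\mathrm{lse}(a+d)+\mathrm{lse}(a-d)]$, so it is nonnegative and coercive on $\mathcal V^2$. Define
$$J(a,d):=Q(a,d)+\frac L2\Big(\frac{\|d\|}\lambda\Big)^{2/L},\qquad J_*:=\min J .$$

Let $a^0$ minimize $Q(\cdot,0)$, with value $Q_0$. Then $Q(a^0,t\zeta)=Q_0-2t+O(t^2)$. Choosing first $t$ small and then $\lambda$ large, we fix $\lambda$ so that $J_*<Q_0$. Convexity of $\mathrm{lse}$ gives $Q(a,d)\ge Q_0-\zeta^\top d$. Therefore
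$$\zeta^\top d>0\quad\text{at every minimizer of }J.\tag{7}$$

**Coordinates.** Write the pre-activations and activations at the two inputs as
$$z_l(x_\pm)=a_l\pm d_l,\qquad h_l(x_\pm)=\bar h_l\pm q_l .$$
Thus $\bar h_0=0$, $q_0=R_nu$, $a_l=W_l\bar h_{l-1}+b_l$ and $d_l=W_lq_{l-1}$. In each hidden layer,
$$q_l=T_ld_l,\qquad\bar h_l=T_la_l+\chi_l,\qquad\|\chi_l\|\le\|d_l\|,\tag{8}$$
where $T_l$ is diagonal with entries in $[0,1]$. Indeed, for a neuron with $|a|\ge|d|$, take $T=1_{\{a>0\}}$ and $\chi=0$. For one with $|a|<|d|$, take $T=(a+|d|)/(2|d|)$ and $\chi=(d^2-a^2)/(2|d|)$.

With $w_l:=W_l/(\tau\sqrt n)$, this gives
$$d_l=\lambda(\tau^2n)^{(l-L)/2}\;w_lT_{l-1}w_{l-1}\cdots T_1w_1u.\tag{9}$$
In particular, $d_L$ is a function of $(w,T)$ that does not involve $n$.

**The minimizers.** Regard $w$, the diagonal matrices $T_l$ with entries in $[0,1]$, and $a_L$ as free variables, and set
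$$\mathcal E(w,T,a_L):=\tfrac12\|w\|^2+Q(a_L,d_L).$$
This function is continuous and has compact sublevel sets. By the AM–GM inequality and (9),
$$\tfrac12\|w\|^2\ge\frac L2\Big(\prod_l\|w_l\|\Big)^{2/L}\ge\frac L2\Big(\frac{\|d_L\|}{\lambda}\Big)^{2/L},$$
so $\mathcal E\ge J_*$. Let $\mathcal K$ be the compact set on which $\mathcal E=J_*$.

On $\mathcal K$, both inequalities are equalities and $(a_L,d_L)$ minimizes $J$, so $d_L\ne0$ by (7). For a unit vector $v$, the equality $\|w_lv\|=\|w_l\|$ forces $w_l=(w_lv)v^\top$, and $\|T_lv\|=1$ forces $T_lv=v$. Hence at each point of $\mathcal K$ there are $\rho>0$ and unit vectors $v_0=u,v_1,\dots,v_L$ with
$$w_l=\rho\,v_lv_{l-1}^\top,\qquad T_lv_l=v_l\ \ (l<L),\qquad d_L=\lambda\rho^Lv_L .\tag{10}$$
Conversely, any minimizer of $J$ yields a point of $\mathcal K$ through (10). By compactness, $\rho$ and $\zeta^\top d_L$ are bounded away from zero on $\mathcal K$.

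From now on, "tight" means bounded in probability under the posterior given $\mathcal D_n$, as $n\to\infty$.

**Lemma 9 (Concentration).** *The distance from $(w,T,a_L)$ to $\mathcal K$ tends to zero in posterior probability.*

*Proof.* Let $G$ consist of the midpoint and the half-difference of $g(x_\pm)$. The likelihood is $\exp(-nQ((a_L,d_L)+G))$. By (5),
$$\mathbb E\|G\|^2\le C\nu_{R_n}R_n^2=o(1/n).$$
So $G\to0$ in probability under the prior and, by Lemma 7, also under the posterior.

We first bound the evidence from below. Let $(a,d)$ minimize $J$. Choose $w$ as in (10) with $d_L=d$, taking each hidden $v_l$ to be the first basis vector. If $L\ge2$, set $b_1=R_nW_1u$ and $b_L=a-d$, and set the other biases to zero. If $L=1$, set $b_1=a$. The biases are bounded in $n$, and $f_\theta(x_\pm)=a\pm d$.

Consider the ball of radius $n^{-L}$ around this parameter. On it, $\theta\mapsto f_\theta(x_\pm)$ has Lipschitz constant $O(n^{(L-1)/2})$, so the outputs change by $o(1)$. The ball has prior mass $\exp(-nL\rho^2/2-O(\log n))$. Hence
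$$\mathcal L(\mathcal D_n)\le n(J_*+o(1)).$$

Now fix $\varepsilon>0$. Since $Q\ge0$, on the event $\mathcal E\ge J_*+\varepsilon$ we have
$$nQ(a_L,d_L)\ge(n-1)\big(J_*+\varepsilon-\tfrac12\|w\|^2\big).$$
Under the prior, $\mathbb Ee^{(n-1)\|w\|^2/2}=n^{\dim(w)/2}$. The posterior probability that both $\mathcal E\ge J_*+\varepsilon$ and $\|G\|\le\varepsilon/(2\operatorname{Lip}Q)$ is thus at most
$$n^{\dim(w)/2}\exp\big(n(J_*+o(1))+n\varepsilon/2-(n-1)(J_*+\varepsilon)\big),$$
which tends to zero. So $\mathcal E\to J_*$ in probability, and compactness of the sublevel sets finishes the proof. ∎

By Lemma 9, (9) and (10), the variables $w$, $a_L$, $d_l$ and $\|W_{l+1}\|\|d_l\|$ are tight. Moreover, with probability tending to one,
$$\tfrac12\|d_l\|\le\|q_l\|\le\|d_{l+1}\|\qquad(1\le l<L).\tag{11}$$
Indeed, near $\mathcal K$ the ratio $\|q_l\|/\|d_l\|$ is close to $1$, and $\|d_{l+1}\|/\|q_l\|$ is of order $\sqrt n$.

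Although the weights have size $\sqrt n$, the next lemma shows that the pre-activations on the data stay bounded.

**Lemma 10 (Bounded Pre-Activations).** *All $b_l$ and all $a_l$ are tight.*

*Proof.* For fixed $W$, the map $b\mapsto a=(a_1,\dots,a_L)$ shifts each $b_l$ by a function of the earlier biases. It is therefore a bijection that preserves Lebesgue measure. In the coordinates $(W,a)$, the posterior density is proportional to
$$\exp\Big(-\frac{\|W\|^2}{2\tau^2}-\frac{|b|^2}2\Big)\;\bar\ell(a_L,d_L),\qquad|b|^2:=\sum_l\frac{\|b_l\|^2}{\beta_l^2},\tag{12}$$
where $\bar\ell$ is the likelihood averaged over the prior of $g$.

*Step 1: the biases.* Call a hidden neuron *on* if its coordinates satisfy $a>|d|$, *off* if $a<-|d|$, and *cut* otherwise. Condition on $W$, on $a_L$, on the type of every neuron, and on the values $a$ of the cut neurons. An on neuron has $q=d$, and an off neuron has $q=0$. By induction over the layers, all $d_l$ and $q_l$ are therefore fixed, and so is $\bar\ell$.

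Let $j$ be the number of neurons that are not cut. Their remaining coordinates $t=|a|-|d|$ range freely over $(0,\infty)^j$. Since $b_l=a_l-W_l\bar h_{l-1}$, we have $b=b^0+\Xi t$ for a fixed vector $b^0$ and a fixed matrix $\Xi$. The matrix is injective because $b$ determines $a$.

At $t=0$, every hidden layer has $\|a_l\|\le\|d_l\|$ and $\|\bar h_l\|\le\|d_l\|$. Hence
$$|b^0|\le K\Big(\|a_L\|+\sum_{l=1}^{L-1}(1+\|W_{l+1}\|)\|d_l\|\Big),$$
which is tight.

If $j=0$, then $b=b^0$. If $j\ge1$, condition also on the direction of $t$. By (12), the radius $\xi:=|\Xi t|$ has density proportional to $\xi^{j-1}e^{-\xi^2/2-\mu\xi}$ on $(0,\infty)$, for some $\mu$ with $|\mu|\le|b^0|$. Under this density, integration by parts gives $\mathbb E\xi^2+\mu\,\mathbb E\xi=j$, whence $\mathbb E\xi\le|b^0|+\sqrt j$. The conditional mean of $|b|$ is thus at most $2|b^0|+\sqrt j$, and $b$ is tight.

*Step 2: a forward induction.* Decompose $\bar h_l=\alpha_lq_l+h_l^\perp$ with $h_l^\perp$ orthogonal to $q_l$, taking $\alpha_l=0$ if $q_l=0$. Put $\eta_l:=W_lh_{l-1}^\perp+b_l$. By (8),
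$$a_l=\alpha_{l-1}d_l+\eta_l\quad(l\le L),\qquad\bar h_l=\alpha_{l-1}q_l+T_l\eta_l+\chi_l\quad(l<L).\tag{13}$$
We claim that all $h_l^\perp$ and $\eta_l$ are tight. We have $h_0^\perp=0$. Suppose that $h_{l-1}^\perp$ is tight, and set
$$\gamma_l:=W_lh_{l-1}^\perp-\frac{\tau^2}{\beta_l^2}\,\|h_{l-1}^\perp\|^2\,b_l .$$
Under the prior, given the layers before $l$, the triple $(\gamma_l,a_l,d_l)$ is centered Gaussian and independent across neurons. For each neuron,
$$\operatorname{Cov}(\gamma,a)=\tau^2\,\bar h_{l-1}^\top h_{l-1}^\perp-\tau^2\|h_{l-1}^\perp\|^2=0,\qquad\operatorname{Cov}(\gamma,d)=\tau^2\,q_{l-1}^\top h_{l-1}^\perp=0 .$$
The likelihood is a function of $(a_l,d_l)$, the later layers and $g$. So the conditional law of $\gamma_l$ given the earlier layers is the same under the posterior as under the prior. It is centered Gaussian, with variance a fixed polynomial in $\|h_{l-1}^\perp\|$. Hence $\gamma_l$ is tight, and by Step 1 so is $\eta_l$. For $l<L$, (13) gives $\|h_l^\perp\|\le\|\eta_l\|+\|d_l\|$, which completes the induction.

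*Step 3: a backward induction.* We know that $a_L$ is tight. Suppose that $a_{l+1}$ is tight, where $1\le l<L$. By (13), $\alpha_ld_{l+1}$ is tight. By (11), so is $\alpha_lq_l$, and hence so is $\bar h_l$. The second identity in (13) now shows that $\alpha_{l-1}q_l$ is tight. By (11) again, so is $\alpha_{l-1}d_l$, and hence so is $a_l$. ∎

We can now show that the slope persists at infinity. On $\mathcal K$, (10) gives
$$F_w(u)=\frac{d_L}\lambda\prod_{l=1}^{L-1}\|\mathrm{ReLU}(v_l)\|^2.\tag{14}$$
By (7), these vectors lie in the half-ball $\{z\in\mathcal V:\|z\|\le B,\ \zeta^\top z\ge0\}$ for some constant $B$. For arbitrary $w$, let $V(w)$ be the Euclidean projection of $F_w(u)$ onto this half-ball. The map $V$ is continuous and agrees with $F_w(u)$ on $\mathcal K$.

**Lemma 11 (Slope at Infinity).** *Let $A_n:=r(\tau^2n)^{L/2}$, and let $m_*$ be as in Proposition 1 with $R=R_n$. Then*
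$$\liminf_{n\to\infty}\;\mathbb E_{\mathcal D_n}\,\zeta^\top V(w)>0\qquad\text{and}\qquad\sup_{r\ge1}\;\mathbb E_{\mathcal D_n}\big\|m_*/A_n-V(w)\big\|\to0 .$$

*Proof.* For signs $\varsigma_1,\dots,\varsigma_{L-1}\in\{\pm1\}$, with $\varsigma_0=\varsigma_L=1$, put $W_l^\varsigma:=\varsigma_l\varsigma_{l-1}W_l$. The map $(W,a)\mapsto(W^\varsigma,a)$ is an involution that preserves Lebesgue measure.

For each neuron, $q$ is an odd function of $d$ and $\bar h$ is an even one. By induction, the map sends $d_l$ to $\varsigma_ld_l$ and $q_l$ to $\varsigma_lq_l$, and it fixes $\bar h_l$. In particular, it fixes $(a_L,d_L)$ and $\|W\|$. The new biases are
$$a_l-\varsigma_l\varsigma_{l-1}W_l\bar h_{l-1}\in\{b_l,\ 2a_l-b_l\}.$$
By Lemma 10, there is a constant $K$ such that the event $\Omega:=\{\|a\|+\|b\|\le K\}$ has posterior probability at least $3/4$ for large $n$. On $\Omega$, the map multiplies the density (12) by at least some $\kappa_1>0$ that does not depend on $n$. Since $\zeta^\top V\ge0$, a change of variables gives, for every $\varsigma$,
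$$\mathbb E_{\mathcal D_n}\,\zeta^\top V(w)\ge\kappa_1\,\mathbb E_{\mathcal D_n}\big[1_\Omega\;\zeta^\top V(w^\varsigma)\big].\tag{15}$$

The set $\mathcal K$ is invariant under $w\mapsto w^\varsigma$, which replaces $v_l$ by $\varsigma_lv_l$. Moreover, $\|\mathrm{ReLU}(v_l)\|^2+\|\mathrm{ReLU}(-v_l)\|^2=1$. So (14) yields
$$\sum_\varsigma\zeta^\top V(w^\varsigma)=\zeta^\top d_L/\lambda\ge2\kappa_2\quad\text{on }\mathcal K,$$
for some $\kappa_2>0$. By Lemma 9 and continuity, this sum is at least $\kappa_2$ with probability tending to one. Averaging (15) over $\varsigma$ gives $\mathbb E_{\mathcal D_n}\zeta^\top V(w)\ge2^{-L}\kappa_1\kappa_2$ for large $n$.

For the second claim, homogeneity gives $F_W(x_*)=A_nF_w(u)$. By (6) and $r\ge1$,
$$\Big\|\frac{m_*}{A_n}-V(w)\Big\|\le\|F_w(u)-V(w)\|+\sum_l\frac{\|b_l\|}{(\tau^2n)^{l/2}}\prod_{j>l}\|w_j\|+\frac{\|g_{\le R_n}(x_*)\|}{A_n}.$$
The first two terms do not depend on $r$, and they tend to zero in probability by Lemmas 9 and 10. By Lemma 7, every posterior moment of $w$ and of $b/\sqrt n$ is bounded in $n$. So these two terms also tend to zero in mean. By (5) and Lemma 7, the last term has mean at most $K\sqrt{\nu_{R_n}}\;n^{(1-L)/2}$, which tends to zero. ∎

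### B.5 The Lower Bound in Theorem 4

Let $n$ be so large that $R_n\le1$ and $(\tau^2n)^L\ge2+2\nu_1$. Suppose that $A_n\le\sqrt{k_*}$. Proposition 1 then gives $1\le k_*/2\le s_*^2\le k_*$, and so $\|A_nV(w)\|\le\sqrt2Bs_*$. Apply Lemma 2(b) at $A_nV(w)$, and use Lemma 2(a) to pass to $m_*$:
$$p(1\mid x_*,\mathcal D_n)-p(2\mid x_*,\mathcal D_n)\ge\frac{A_n}{s_*}\Big(\kappa\,\mathbb E_{\mathcal D_n}\zeta^\top V(w)-2\,\mathbb E_{\mathcal D_n}\|m_*/A_n-V(w)\|\Big).$$
By Lemma 11, the bracket is bounded below by a positive constant for large $n$. Every probability vector satisfies $\max_cp_c-1/C\ge(p_1-p_2)/C$. Hence there are $n_0\ge1$ and $\kappa>0$, independent of $x_*$, such that
$$\Delta(x_*\mid\mathcal D_n)\ge\kappa\,n^{L/2}\,r/\sqrt{k_*}\qquad\text{whenever }n\ge n_0\text{ and }A_n\le\sqrt{k_*}.\tag{16}$$

Given $M$ and $x_*$, choose
$$n:=\Big\lfloor\min\Big\{\frac M{2C+2},\ \frac1{\tau^2}\Big(\frac{k_*}{r^2}\Big)^{1/L}\Big\}\Big\rfloor .$$
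If $n\ge n_0$, then $|\mathcal D_n|\le M$ and $A_n\le\sqrt{k_*}$. Since $n$ is at least half the minimum above, (16) is the required bound.

If $n<n_0$, then $M\le K$ or $r/\sqrt{k_*}\ge\kappa$. In both cases,
$$\min\{1,r/\sqrt{k_*}\}\ge\kappa\min\{1,M^{L/2}r/\sqrt{k_*}\},$$
and Lemma 8 gives the required bound. ∎

**Proof of Corollary 5.** Part (a) follows from Theorem 4 and Appendix A. Part (c) follows by letting $M\to\infty$ in the lower bound. For (b), monotone convergence gives
$$\frac{k(\alpha u,\alpha u)}{\alpha^2}=\int\mathrm{ReLU}(v^\top u-t/\alpha)^2\,d\nu\ \uparrow\ \int\mathrm{ReLU}(v^\top u)^2\,d\nu .$$
If the limit is infinite, apply Theorem 3. If it is finite, Lemma 8 shows that the fixed dataset $\{(u,1)\}$ has excess confidence bounded away from zero along the ray. ∎

### B.6 Finite Distances

**Proof of Theorem 6.** We have $\phi(x)\ge1$ for $\|x\|_\infty\le\delta/4$. Also, $\phi$ is nonzero only on the open centered cube of side $(1+1/N)\delta/2\le\delta$.

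(a) No feature is nonzero both at $x_*$ and at a training input. Given $U$ and $\theta$, the weights of the features that are nonzero at $x_*$ therefore keep their prior law under the posterior.

Choose $z$ with $\|x_*-z-U\|_\infty\le\delta/4$. Then $\|x_*\|\le r_z$. Condition further on which of these weights vanish. With probability $1-\varepsilon_z$, the weight $\xi_z$ does not vanish. In that case $\tilde f(x_*)\sim\mathcal N(f_\theta(x_*),s^2I)$ with $s\ge\Lambda(\theta)(1+r_z)/\varepsilon_z$. By (1) and Lemma 2(a), the conditional predictive is then within $\varepsilon_z$ of $1/C$. The total deviation is at most $2\varepsilon_z=\varepsilon(r_z)\le\varepsilon(\|x_*\|)$.

(b) Let $I(U)$ be the set of $z$ whose feature is nonzero at some training input. Every $z\in I(U)$ has $r_z\le R+2\delta\sqrt N$, and so $\varepsilon_z\ge\bar\varepsilon:=\varepsilon(R+2\delta\sqrt N)/2$.

If $z\in I(U)$, then $z+U$ lies in one of $P$ fixed cubes of side $(1+2/N)\delta/2$. The expected number of points of the shifted lattice in a set is its volume divided by $(\delta/2)^N$. Thus
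$$\mathbb E|I(U)|\le P(1+2/N)^N\le8P.$$
If $\xi_z=0$ for all $z\in I(U)$, the likelihood equals that of the unextended BNN. This event is independent of $\theta$, so Jensen's inequality gives
$$e^{-\mathcal L(\mathcal D)}\ge e^{-\mathcal L_0(\mathcal D)}\;\mathbb E\,\bar\varepsilon^{\,|I(U)|}\ge e^{-\mathcal L_0(\mathcal D)}\,\bar\varepsilon^{\,8P}.$$

(c) The predictor loses at least $\log(4/3)$ on each input. It remains to show that $\mathcal L_0(\mathcal D)\le K(1+\log^2P)$.

Restrict all parameters except the first output bias to $[-1,1]$. Without that bias, the logits on the unit ball are then bounded in absolute value by a constant $K'$. Restrict that bias to $[\log P+2K',\,\log P+2K'+1]$. The resulting event has prior probability at least $e^{-K(1+\log^2P)}$. On it, the likelihood is at least $(1+C/P)^{-P}\ge e^{-C}$. ∎
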